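\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf A Short Proof of the Turnpike Property for Homogeneous Stochastic
Linear-Quadratic Problems with Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We give a short proof of the turnpike theorem of Mei, Wang and Yong. It concerns
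stabilizable homogeneous linear stochastic systems, switched by a finite Markov chain,
with a positive definite quadratic running cost and no terminal cost. Completing the
square gives two relations between three scalar functions along every state-control
pair. A convex combination of these relations yields the exponential convergence of the
Riccati equation. The same relations, applied to the finite-horizon optimal pair and to
its difference from the infinite-horizon one, yield the pointwise mean-square estimate
for both state and control. The exponent is explicit in terms of the cost and the
algebraic Riccati solution.

\medskip
\noindent{\bf Keywords.} Turnpike property, regime switching, linear-quadratic control,
Riccati equation, completion of squares.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 49N10, 93E15, 93E20.

\section{Introduction}

On a complete probability space $(\Omega,\mathscr F,\mathbb P)$, take a real standard
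Brownian motion $W$ and an independent Markov chain $\alpha$ with state space
$\cM=\{1,\dots,m_0\}$ and generator $(\lambda_{ij})$. Write $\mathbb F$ for the
augmented filtration they generate. The \emph{state equation} is
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(s)&=[A(\alpha(s))X(s)+B(\alpha(s))u(s)]\,ds\\
&\qquad+[C(\alpha(s))X(s)+D(\alpha(s))u(s)]\,dW(s),\qquad s\ge t,\\
X(t)&=x,\qquad \alpha(t)=i,
\end{aligned}\right.
\end{equation}
with coefficients as follows.

\medskip
{\bf(A1)} $A,C:\cM\to\R^{n\times n}$ and $B,D:\cM\to\R^{n\times m}$.
\medskip

A \emph{control} is an $\mathbb F$-progressively measurable $\R^m$-valued process $u$
such that $\E|u(\cdot)|^2$ is integrable on bounded intervals. With the solution $X$ of
\eqref{state}, it forms a \emph{state-control pair} $(X,u)$. For $0\le t<T\le\infty$,
the control is \emph{admissible} if $\E\int_t^T(|X|^2+|u|^2)\,ds<\infty$, which is
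automatic for finite $T$. Its cost is
\begin{gather*}
J_T(t,x,i;u)=\E\int_t^T g(X(s),\alpha(s),u(s))\,ds,\\
g(x,i,u)=\ip{Q(i)x}{x}+2\ip{S(i)x}{u}+\ip{R(i)u}{u},
\end{gather*}
where $Q(i)$ and $R(i)$ are symmetric. We omit the customary factor $\frac12$, which
has no effect on minimizers.

\medskip
{\bf Problem (LQ)$_{t,T}$.} Given $(x,i)\in\R^n\times\cM$, minimize $J_T(t,x,i;u)$
over the admissible controls.
\medskip

Let $(\bar X_T,\bar u_T)$ and $(\bar X_\infty,\bar u_\infty)$ be the optimal pairs for
a finite horizon $T$ and for the infinite horizon, started at time $t$ in the same
regime from the states $x_T$ and $x_\infty$. Mei, Wang and Yong
\cite[Theorem 4.2]{MWY} proved the \emph{strong turnpike property}
\begin{equation}\label{turnpike}
\begin{aligned}
&\E\big(|\bar X_T(s)-\bar X_\infty(s)|^2+|\bar u_T(s)-\bar u_\infty(s)|^2\big)\\
&\qquad\le Ke^{-\delta(s-t)}\big(|x_T-x_\infty|^2+e^{-2\delta(T-s)}|x_T|^2\big),
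\qquad s\in[t,T],
\end{aligned}
\end{equation}
with constants $K,\delta>0$ independent of the horizon and the initial data. They
assume that $g$ is positive definite and that the uncontrolled system is stable, and
they reduce the stabilizable case to this one. The aim of this paper is a simpler proof
of their theorem.

For deterministic turnpike theory we refer to the survey \cite{TZ}, and to \cite{PZ}
for the approach through Riccati equations. Sun, Wang and Yong \cite{SWY} developed
that approach for stochastic linear-quadratic problems. Later work covers mean-field
problems \cite{SY}, switching games \cite{LWZ}, switching mean-field problems
\cite{MRW} and, without switching, indefinite costs \cite{HLWX}.

The closest proofs known to us are those of \cite{MWY} and
\cite[Proposition 3.1]{MRW}. After both control problems have been solved, they show
that $\bar X_T$ decays exponentially, and then use dynamic programming to obtain a rate
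of convergence for the Riccati equation. The decay needs care near $s=T$, where the
finite-horizon Riccati solution vanishes; in \cite{MRW} a terminal layer is treated
separately. To estimate $\bar X_T-\bar X_\infty$, the proof in \cite{MWY} then takes an
auxiliary matrix from a converse Lyapunov theorem, performs another It\^o computation,
and absorbs the cross terms.

We retain the feedback representation of the optimal controls, but shorten the rest by
two observations. First, the rate for the Riccati equation requires no information
about $\bar X_T$: it follows by integrating a one-line inequality valid for
\emph{every} control. Second, the difference of the optimal pairs is itself a
state-control pair, and it deviates from the stationary feedback law by exactly as much
as $(\bar X_T,\bar u_T)$ does. Hence one scalar differential inequality controls both
pairs. There is no dynamic programming principle, converse Lyapunov theorem, terminal
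layer or cross term in the proof, and It\^o's formula is applied once. We quote only
that formula and basic well-posedness results for ordinary and linear stochastic
differential equations.

Several ingredients have a history. The use of the algebraic Riccati solution to
complete the square is classical \cite{Willems}, and appears in discrete-time
stochastic turnpike theory in \cite{SOFBG}. The convex combination in
Lemma~\ref{lem:rate} is a continuous-time version of the argument of Lincoln and
Rantzer \cite{LR} for value iteration. Gaubert and Qu \cite{GQ} also obtain exponential
rates by comparison with multiples of an equilibrium, with applications to stochastic
Riccati flows without switching. The contribution here is the resulting proof of
\eqref{turnpike}.

Section~\ref{sec:general} records the completion of squares.
Section~\ref{sec:value} derives the optimal feedbacks from it; these are known
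\cite{ZLX,MWY}, and we prove them to keep the paper self-contained. The turnpike
argument is in Section~\ref{sec:main}, and Section~\ref{sec:end} comments on the
hypotheses.

\section{General Considerations}\label{sec:general}

\subsection{Stabilizability}

We work directly with stabilizable systems.

\medskip
{\bf(A2)} There is a map $\Theta^*:\cM\to\R^{m\times n}$ such that, for every
$(t,x,i)$, the solution of \eqref{state} under $u=\Theta^*(\alpha)X$ satisfies
$\E\int_t^\infty|X|^2ds<\infty$.
\medskip

Hypothesis (A2)$'$ of \cite[Theorem 4.2]{MWY} is the special case $\Theta^*=0$.

\subsection{It\^o's formula and completion of squares}

Products and inequalities of matrix-valued functions on $\cM$ are understood regime by
regime. Along a trajectory, these functions are evaluated at $\alpha(s)$. For a map $M$
from $\cM$ to the symmetric $n\times n$ matrices, put
\[
\Lambda[M](i)=\sum_{j\in\cM}\lambda_{ij}M(j),\qquad N[M]=R+D^\top MD,\qquad
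H[M]=B^\top M+D^\top MC+S.
\]
On the open set $\cO=\{M:N[M]>0\}$, define the smooth maps
\begin{align*}
\Theta[M]&=-N[M]^{-1}H[M],\\
F[M]&=\Lambda[M]+MA+A^\top M+C^\top MC+Q-H[M]^\top N[M]^{-1}H[M].
\end{align*}

Recall that on a bounded interval, \eqref{state} has a unique solution for each control
and for each bounded linear feedback, and that $\E\sup_s|X(s)|^2<\infty$. Moreover, if
$s\mapsto M(s)$ is $C^1$, It\^o's formula with switching (see \cite{MY}) says that
$\ip{MX}{X}$ differs by a local martingale from the time integral of
\begin{equation}\label{drift}
\ip{(\dot M+\Lambda[M])X}{X}+2\ip{MX}{AX+Bu}+\ip{M(CX+Du)}{CX+Du}.
\end{equation}

\begin{lemma}\label{lem:square}
Assume {\rm(A1)}. Let $T<\infty$, let $M:[t,T]\to\cO$ be $C^1$, and let $(X,u)$ be a
state-control pair. Then $\E\ip{MX}{X}$ is absolutely continuous on $[t,T]$, and almost
everywhere
\begin{equation}\label{square}
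\frac{d}{ds}\E\ip{MX}{X}+\E g(X,\alpha,u)
=\E\ip{(\dot M+F[M])X}{X}+\E\big|N[M]^{1/2}(u-\Theta[M]X)\big|^2.
\end{equation}
\end{lemma}

\begin{proof}
The local martingale is dominated by a multiple of the integrable variable
$\sup_s|X(s)|^2+\int_t^T|u|^2ds$, so it is a martingale. The sum of \eqref{drift} and
$g$ equals
\[
\ip{(\dot M+F[M])X}{X}+\ip{N[M]^{-1}H[M]X}{H[M]X}+2\ip{H[M]X}{u}+\ip{N[M]u}{u},
\]
and the last three terms form the square in \eqref{square}.
\end{proof}

\section{Characterization of the Value Functions and Optimal Controls}\label{sec:value}

The condition on the cost is that of \cite{MWY}.

\medskip
{\bf(A3)} $R>0$ and $Q_0:=Q-S^\top R^{-1}S>0$.
\medskip

It makes $g$ positive definite in $(x,u)$, because
\begin{equation}\label{g}
g=\ip{Q_0x}{x}+|R^{1/2}(u+R^{-1}Sx)|^2.
\end{equation}

\begin{proposition}\label{prop:finite}
Assume {\rm(A1)--(A3)}. The Riccati equation $\dot\Pi=F[\Pi]$, $\Pi(0)=0$, has a
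nondecreasing solution on $[0,\infty)$, which converges to some $P>0$ with $F[P]=0$.
For $T<\infty$, Problem {\rm(LQ)}$_{t,T}$ has the value $\ip{\Pi(T-t,i)x}{x}$, and its
unique optimal control is given by
\begin{equation}\label{uT}
\bar u_T(s)=\Theta[\Pi(T-s)](\alpha(s))\,\bar X_T(s).
\end{equation}
\end{proposition}

\begin{proof}
Since $0\in\cO$, there is a maximal solution $\Pi:[0,\tau^*)\to\cO$. If $T-t<\tau^*$,
integrating \eqref{square} with $M(s)=\Pi(T-s)$ gives
\[
J_T(t,x,i;u)=\ip{\Pi(T-t,i)x}{x}+\E\int_t^T\big|N[M]^{1/2}(u-\Theta[M]X)\big|^2ds.
\]
This identifies the value and the unique optimal control for such horizons.

As $g\ge0$, the value $\ip{\Pi(\tau,i)x}{x}$ of (LQ)$_{0,\tau}$ is nonnegative and
nondecreasing in $\tau$. It is at most the infinite-horizon cost of the feedback
$\Theta^*$, which is finite. Taking the coordinate vectors for $x$ bounds the trace of
$\Pi(\tau,i)$. Thus $\Pi$ stays in a compact subset of $\{M\ge0\}\subset\cO$. It follows
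that $\tau^*=\infty$ and that $\Pi$ increases to a limit $P$, with
\[
F[P]=\lim_{\tau\to\infty}\int_\tau^{\tau+1}F[\Pi(\sigma)]\,d\sigma
=\lim_{\tau\to\infty}\big(\Pi(\tau+1)-\Pi(\tau)\big)=0.
\]
Finally, $\dot\Pi(0)=Q_0>0$, so $P\ge\Pi(\tau)>0$ for small $\tau>0$.
\end{proof}

From now on, let $\Theta_\infty=\Theta[P]$ and $N_\infty=N[P]$, and fix
\begin{equation}\label{delta}
\delta=\max\{a\in\R: Q_0(i)\ge aP(i)\text{ for all }i\in\cM\}>0.
\end{equation}
The \emph{energy}, \emph{cost rate} and \emph{residual} of a state-control pair $(X,u)$
are the nonnegative functions of time
\[
p=\E\ip{PX}{X},\qquad c=\E g(X,\alpha,u),\qquad
r=\E\big|N_\infty^{1/2}(u-\Theta_\infty X)\big|^2.
\]
By \eqref{square} with $M\equiv P$, and by \eqref{g}, every pair satisfies, almost
everywhere,
\begin{equation}\label{key}
\boxed{\ \dot p+c=r,\qquad c\ge\delta p.\ }
\end{equation}

\begin{proposition}\label{prop:infinite}
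Assume {\rm(A1)--(A3)}. Problem {\rm(LQ)}$_{t,\infty}$ has the value $\ip{P(i)x}{x}$,
and its unique optimal control is given by
\begin{equation}\label{uinf}
\bar u_\infty(s)=\Theta_\infty(\alpha(s))\,\bar X_\infty(s).
\end{equation}
\end{proposition}

\begin{proof}
The feedback \eqref{uinf} has $r=0$, hence $\int_t^\infty c\,ds\le p(t)$. It is
therefore admissible, $g$ being positive definite. For any admissible control, $p$ is
integrable, so $p(T_k)\to0$ along some sequence $T_k\to\infty$. Integrating
\eqref{key} up to $T_k$ and passing to the limit gives
$J_\infty(t,x,i;u)=\ip{P(i)x}{x}+\int_t^\infty r\,ds$, which proves both claims.
\end{proof}

Uniqueness of controls is meant up to $ds\otimes d\mathbb P$-null sets. In statements
about every time $s$, we use the versions \eqref{uT} and \eqref{uinf}, as in
\cite{MWY}.

\section{Main Results}\label{sec:main}

\begin{lemma}\label{lem:rate}
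Assume {\rm(A1)--(A3)}. Then
\begin{equation}\label{rate}
(1-e^{-\delta\tau})P\le\Pi(\tau)\le P,\qquad\tau\ge0.
\end{equation}
Consequently, there is a constant $L$ such that, in every regime,
\begin{equation}\label{gain}
\big|N_\infty^{1/2}(\Theta[\Pi(\tau)]-\Theta_\infty)x\big|^2
\le Le^{-2\delta\tau}\ip{Px}{x},\qquad\tau\ge0,\ x\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{key}, every pair on $[0,\tau]$ satisfies both $c\ge-\dot p$ and
$c\ge\delta p$. Average these with the weights $\rho(s)=1-e^{-\delta(\tau-s)}$ and
$1-\rho(s)$. Since $\dot\rho=-\delta(1-\rho)$, we obtain
\[
c\ \ge\ -\rho\,\dot p+\delta(1-\rho)\,p\ =\ -\frac{d}{ds}(\rho p).
\]
As $\rho(\tau)=0$, integration gives
$J_\tau(0,x,i;u)\ge(1-e^{-\delta\tau})\ip{P(i)x}{x}$. Minimizing over $u$ proves the
lower bound in \eqref{rate}. The upper bound holds because $\Pi$ increases to $P$.

The smooth map $\Theta[\cdot]$ is Lipschitz on the compact convex set
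$\{0\le M\le P\}\subset\cO$. Together with \eqref{rate} and $P>0$, this gives
\eqref{gain}.
\end{proof}

\begin{theorem}[{\cite[Theorem 4.2]{MWY}}]\label{thm:main}
Assume {\rm(A1)--(A3)}, and let $\delta$ be given by \eqref{delta}. There is a constant
$K$, depending only on $A,B,C,D,Q,S,R$ and $(\lambda_{ij})$, such that \eqref{turnpike}
holds for all $0\le t<T<\infty$, $i\in\cM$ and $x_T,x_\infty\in\R^n$. In particular,
for $t=0$ and $x_T=x_\infty=x$,
\begin{equation}\label{integral}
\E\int_0^T\big(|\bar X_T-\bar X_\infty|^2+|\bar u_T-\bar u_\infty|^2\big)ds
\le\frac K\delta\,e^{-\delta T}|x|^2\longrightarrow0\qquad\text{as }T\to\infty.
\end{equation}
\end{theorem}

\begin{proof}
Let $p$ and $r$ be the energy and residual of $(\bar X_T,\bar u_T)$. By linearity,
\[
(Y,v)=(\bar X_T-\bar X_\infty,\ \bar u_T-\bar u_\infty)
\]
is also a state-control pair on $[t,T]$; call its energy $q$. Its residual is again
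$r$, because \eqref{uinf} gives $v-\Theta_\infty Y=\bar u_T-\Theta_\infty\bar X_T$.
Applying \eqref{key} to both pairs, and \eqref{gain} to the feedback \eqref{uT}, we get
\begin{equation}\label{three}
\dot p+\delta p\le r,\qquad\dot q+\delta q\le r,\qquad
r(s)\le Le^{-2\delta(T-s)}p(s).
\end{equation}
The first two inequalities hold almost everywhere, and the third for every
$s\in[t,T]$.

Put $\kappa=L/(2\delta)$. Since $\int_t^TLe^{-2\delta(T-s)}ds\le\kappa$, the first and
third inequalities and Gronwall's lemma give $p(s)\le e^{\kappa}e^{-\delta(s-t)}p(t)$.
Hence
\begin{equation}\label{r}
e^{\delta(s-t)}r(s)\le Le^{\kappa}e^{-2\delta(T-s)}p(t).
\end{equation}
The second inequality in \eqref{three} now gives
\begin{equation}\label{q}
e^{\delta(s-t)}q(s)\le q(t)+\int_t^se^{\delta(\sigma-t)}r(\sigma)\,d\sigma
\le q(t)+\kappa e^{\kappa}e^{-2\delta(T-s)}p(t).
\end{equation}
In each regime, $\ip{Py}{y}+|N_\infty^{1/2}(w-\Theta_\infty y)|^2$ is a positive
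definite quadratic form in $(y,w)$. Therefore $\E(|Y(s)|^2+|v(s)|^2)$ is at most a
constant times $q(s)+r(s)$. Since
\[
p(t)=\ip{P(i)x_T}{x_T},\qquad q(t)=\ip{P(i)(x_T-x_\infty)}{x_T-x_\infty},
\]
adding \eqref{r} and \eqref{q} proves \eqref{turnpike}. Finally, \eqref{integral}
follows from $\int_0^Te^{-\delta s}e^{-2\delta(T-s)}ds\le e^{-\delta T}/\delta$.
\end{proof}

\begin{remark}
There are systems for which the exponent \eqref{delta} is the best possible. Take one
regime, $n=m=1$, $A=-1$, $B=C=D=S=0$, $Q=2$ and $R=1$. Then $P=1$, $\delta=2$ and
$\Pi(\tau)=1-e^{-2\tau}$, so the lower bound in \eqref{rate} is an equality. The left
side of \eqref{turnpike} equals $e^{-2(s-t)}|x_T-x_\infty|^2$, and the choice
$x_T=0\ne x_\infty$ excludes any larger exponent. We do not claim that \eqref{delta} is
optimal for every system.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

The two relations \eqref{key} solve the infinite-horizon problem, give the rate for the
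Riccati equation, and compare the optimal pairs. Stabilizability was used only to
supply one control of finite infinite-horizon cost for each initial state and regime.
The condition $\lambda_{ij}>0$ for $i\ne j$, imposed in \cite{MWY}, was not used. On
the other hand, the argument relies on (A3), which gives $P>0$ and $\delta>0$. It does
not cover the indefinite costs of \cite{HLWX}.

\end{document}
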